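\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tI}{\widetilde{I}}

\begin{document}

\title{Sufficiency of the maximum principle for a class of finite state forward-backward stochastic difference systems with path dependent volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We ask when a finite state noise can replace monotonicity and convexity in the theory of fully coupled forward-backward stochastic difference equations (FBS$\Delta$Es). The shocks are independent and identically distributed. Their leading volatility is a smooth function of a moving average of the past shocks, whose law satisfies a non-concentration condition. The other coefficients are smooth and of size $\eps$ per step. Suppose that the volatility is constant in no direction. Then, for $\eps$ below a threshold \emph{independent of the horizon}, we prove two results. First, the FBS$\Delta$E has exactly one solution, under a sign condition that keeps the backward component bounded. Second, the maximum principle is necessary and sufficient for minimizing a scalar recursive cost, with no convexity in the state. Here the control is unconstrained, the dynamics are affine and the generator is strongly convex in the control, and the value function obeys an a priori bound. If the volatility is constant in one direction, as for the ordinary binomial tree, both statements fail for every $\eps>0$. For periodic problems with time step $h$, we deduce that a noise of amplitude $Ch$ makes the maximum principle sufficient on all horizons, and that this order is sharp.

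\textbf{Keywords}: forward-backward stochastic difference equations; finite state noise; maximum principle; nonconvex control; regularization by noise; transfer operators

\section{Introduction}

There are two classical ways of solving a fully coupled forward-backward stochastic differential equation on an arbitrary time interval. One assumes a monotone condition, as in Hu and Peng \cite{hp95} and Peng and Wu \cite{pw99}. The other assumes that the noise is nondegenerate, as in Ma, Protter and Yong \cite{mpy94} and Delarue \cite{d02}, and rests on parabolic regularity. The second way has a consequence for control. If an optimal control exists and the Hamiltonian system has only one solution, then the maximum principle identifies the optimum, however far the cost is from being convex.

Backward equations driven by a finite state process were developed by Cohen and Elliott \cite{ce10}. In that framework Ji and Liu \cite{jl19} found the adjoint equations and proved that the maximum principle is necessary. They treat the fully coupled case under a monotone condition. Later solvability results for coupled difference equations also use monotonicity \cite{rsz20,zmt26} or a contraction condition \cite{cz26,z26}. The results of \cite{bz08,dm06} concern approximation on a fixed time interval, and the horizon-uniform results of \cite{hs26} for discrete Pontryagin systems concern a local branch of solutions. We know of no finite state counterpart of the second way that is uniform in the horizon. There is an evident obstacle. An average of finitely many translates of a function is no smoother than the function, and it leaves some arbitrarily high frequencies almost undamped.

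We show that the obstacle is removed by a feature already present in the model of \cite{jl19}: the noise may depend on the past. We consider forward equations
\[
\Delta X_t=\eps b+\big(\sigma_0(S_t)+\eps\sigma\big)M_{t+1}.
\]
Here $M$ is a sequence of centered, independent and identically distributed finite state shocks, $S$ is a moving average of the past shocks (Assumption \ref{a:factor}), and $b,\sigma$ depend smoothly on the whole solution $(X,Y,Z)$. The parameter $\eps$ measures the coupling in a single step. The accumulated coupling $\eps T$ is unrestricted. We call $\sigma_0$ \emph{variable} if no nonzero linear combination of the components of $\sigma_0(S_t)M_{t+1}$ has constant volatility. The simplest example has two states and one dimension:
\begin{equation}\label{example}
\sigma_0(S_t)M_{t+1}=a(S_t)\,\xi_{t+1},\qquad S_{t+1}=\tfrac12S_t+\tfrac14(1+\xi_{t+1}),
\end{equation}
where the $\xi_t$ are fair signs and $a$ is any smooth function that is not constant on $[0,1]$.

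We study two problems. Problem 1 is a fully coupled FBS$\Delta$E in arbitrary dimensions, with a sign condition that keeps $Y$ bounded. Problem 2 is the minimization of a scalar recursive cost subject to a fully coupled system. Its control is unconstrained, enters the dynamics affinely and the generator in a strongly convex way, and its value function obeys an a priori bound. Theorems \ref{t:solve}, \ref{t:mp} and \ref{t:converse} show that the following statements are equivalent.
\begin{enumerate}
\item The volatility $\sigma_0$ is variable.
\item For any given bounds on the data and all sufficiently small $\eps$, Problem 1 has exactly one solution on every horizon.
\item For any given bounds on the data and all sufficiently small $\eps$, the maximum principle is necessary and sufficient in Problem 2 on every horizon.
\end{enumerate}
Thus the ordinary binomial tree has neither of the last two properties, while every nonconstant $a$ in (\ref{example}) gives both. We also determine the order of the noise that is needed. For a periodic control problem with time step $h$, a variable noise of amplitude $Ch$ is enough, which is far below the diffusive amplitude $\sqrt h$. An amplitude $ch$ with $c$ small is not enough in general (Theorem \ref{t:scale}).

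The key step is that the transition operator of the pair $(S,X)$, although it does not smooth, contracts the top derivatives in a Sobolev norm after finitely many steps. Different branches of the tree tilt a high frequency wave in different directions, so that their contributions are nearly orthogonal. This mechanism comes from the theory of mixing for skew products. It is due to Dolgopyat \cite{d02b} and, in the form closest to ours, to Tsujii \cite{t08} and Faure \cite{f11}. The alternative between such transversality and a cohomological degeneracy appears in \cite{t08,be17}. Nonlinear fiber maps are treated in \cite{cl22}, and averaged expansion of covectors is used in \cite{dd25}. Lemmas \ref{l:theta} and \ref{l:ly} adapt these ideas, and we prove them in full. What is new is their use for coupled forward-backward equations, and the resulting characterization.

A second difficulty is that the branches are not given in advance. They are determined by the unknown decoupling field and are no more regular than it is. Since composition operators do not depend continuously on the map in operator norm, the nonlinear problem is not a small perturbation of the linear one in that norm. We therefore prove the contraction for all branches close to the uncoupled ones, with no loss of derivatives, and close the estimate by a bound in the supremum norm.

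Section 2 formulates the two problems. Section 3 contains the estimates for the transition operator. Problems 1 and 2 are solved in Sections 4 and 5. Section 6 proves the converse and treats small noise.

\section{Preliminaries and model formulation}

Let $W_1,W_2,\dots$ be independent, with values in the standard basis $\{e_1,\dots,e_d\}$ of $\R^d$ and $\mathbb P(W_t=e_i)=P_i>0$. Put $P=(P_1,\dots,P_d)^*$ and $M_t=W_t-P$, where $*$ denotes transposition. Processes are adapted to the filtration of $W$, so they are functions on the nodes of a $d$-ary tree. We write $\Delta X_t=X_{t+1}-X_t$. As in \cite{jl19}, $\tI$ is the $d\times(d-1)$ matrix with columns $e_i-e_d$. The matrix $Z_t\tI$ and the increment $Z_tM_{t+1}$ determine each other, and uniqueness of $Z$ always means uniqueness of $Z\tI$. A function is called \emph{smooth} on a set if it is $C^\infty$ and it and each of its derivatives are bounded there.

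The dependence on the past is carried by a factor $S$, with $S_0\in[0,1]$ and
\[
S_{t+1}=\varphi_i(S_t)\quad\text{on }\{W_{t+1}=e_i\},\qquad \varphi_i(r)=c_i+\lambda_ir,\quad 0<\lambda_i<1 .
\]
Let $\lambda=\max_i\lambda_i$. For a word $w=(w_1,\dots,w_N)$ of length $|w|=N$, put $P_w=\prod_jP_{w_j}$, $\lambda_w=\prod_j\lambda_{w_j}$ and $\varphi_w=\varphi_{w_N}\circ\dots\circ\varphi_{w_1}$.

\begin{assumption}\label{a:factor}
We have $\bigcup_i\varphi_i([0,1])=[0,1]$ and $\limsup_ND_N^{1/N}\le1$, where
\[
D_N=\sup_{r\in\R}\sum_{|w|=N}P_w\lambda_w^{-1}\mathbf 1_{\varphi_w([-2,3])}(r).
\]
\end{assumption}

This assumption is in force throughout. It says that the density of the factor, started from a uniform law, grows less than exponentially.

\begin{remark}\rm
(i) Every $P$ admits such a factor: take $\varphi_i(r)=P_1+\dots+P_{i-1}+P_ir$. This includes (\ref{example}). Here $P_w=\lambda_w$, and the intervals $\varphi_w([0,1])$ with $|w|=N$ do not overlap. If $r\in\varphi_w([-2,3])$ and $2^{-j-1}<\lambda_w\le2^{-j}$, then $\varphi_w([0,1])$ lies within distance $3\cdot2^{-j}$ of $r$. So there are at most $12$ such words for each $j$, and $D_N=O(N)$.

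(ii) Let $d=2$, $P_1=P_2=1/2$, $\varphi_1(r)=\lambda r$ and $\varphi_2(r)=1-\lambda+\lambda r$, with $1/2<\lambda<1$. If $\nu$ is the stationary law of $S$, then $D_N\le\lambda^{-N}\sup_r\nu([r-3\lambda^N,r+3\lambda^N])$. Shmerkin \cite{s19} proved that, for all $\lambda$ outside a set of Hausdorff dimension zero and every $\delta>0$, the measure $\nu$ gives mass $O(\rho^{1-\delta})$ to intervals of length $\rho$. Assumption \ref{a:factor} holds for all these $\lambda$.
\end{remark}

Let $\sigma_0:[-2,3]\to\R^{m\times d}$ be smooth, and put $a_i(r)=\sigma_0(r)(e_i-P)$. Then $\sum_iP_ia_i=0$.

\begin{definition}
The volatility $\sigma_0$ is \emph{variable} if there is no $\ell\in\R^m\setminus\{0\}$ for which $\ell^*\sigma_0(\cdot)\tI$ is constant on $[0,1]$. Equivalently, there is no $\ell\ne0$ for which all the functions $\langle\ell,a_i(\cdot)\rangle$ are constant on $[0,1]$.
\end{definition}

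We fix $s=m+3$. All constants may depend on the dimensions, $P$, the maps $\varphi_i$ and $\sigma_0$. They never depend on $T$, $S_0$ or $x_0$.

\medskip
Problem 1 (fully coupled equation):

Find $(X,Y,Z)$, with values in $\R^m\times\R^n\times\R^{n\times d}$, such that for $0\le t<T$
\begin{equation}\label{fbsde}
\left\{
\begin{array}{rcl}
\Delta X_t&=&\eps b(t,S_t,X_t,Y_t,Z_t\tI)+\big[\sigma_0(S_t)+\eps\sigma(t,S_t,X_t,Y_t,Z_t\tI)\big]M_{t+1},\\
\Delta Y_t&=&-\eps f(t+1,S_{t+1},X_{t+1},Y_{t+1},Z_{t+1}\tI)+Z_tM_{t+1},\\
X_0&=&x_0,\qquad Y_T=g(S_T,X_T),
\end{array}\right.
\end{equation}
where $f(T,\cdot)=0$. The generator is evaluated at time $t+1$, as in \cite{jl19}.

We rewrite (\ref{fbsde}) node by node. Put $V_t=Y_t+\eps f(t,S_t,X_t,Y_t,Z_t\tI)$, so that the backward equation reads $V_{t+1}=Y_t+Z_tM_{t+1}$. Let $(r,x,v)$ be the value of $(S,X,V)$ at a node of time $t$, and let $x_i,v_i$ be the values of $X,V$ at its $i$-th child. Then $Y_t=\sum_iP_iv_i$ and $Z_t\tI=(v_i-v_d)_{i<d}$. This is a linear bijection between $(Y_t,Z_t\tI)$ and $\bv=(v_1,\dots,v_d)$, and we regard the coefficients as functions of $\bv$. With $B_i=b+\sigma(e_i-P)$, the system (\ref{fbsde}) is equivalent to
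\begin{equation}\label{nodal}
x_i=x+a_i(r)+\eps B_i(t,r,x,\bv),\qquad v=\sum_iP_iv_i+\eps f(t,r,x,\bv),
\end{equation}
together with $X_0=x_0$ and $V_T=g(S_T,X_T)$. Every family $(B_i)$ arises from some $b$ and $\sigma$.

\begin{assumption}\label{a:one}
There is $L\ge1$ with the following properties, for all $t$ and on the set where $r\in[-2,3]$, $x\in\R^m$ and $\max_i|v_i|\le L+1$.
\begin{enumerate}
\item $B_i$, $f$ and $g$ are smooth, and their derivatives of orders $0,\dots,s$ are bounded by $L$.
\item With $y=\sum_iP_iv_i$, we have $\langle y,f\rangle\le-|f|^2/L$ whenever $L/2\le|y|\le L$.
\end{enumerate}
\end{assumption}

The second condition only serves to keep $Y$ bounded. It allows $f=0$.

\medskip
Problem 2 (fully coupled control system):

Let $n=1$, and let $b,\sigma,f$ depend also on a control $u_t\in\R^{m'}$. An adapted triple $(u,X,V)$ is \emph{admissible} if it satisfies (\ref{nodal}) and the two boundary conditions. We do not assume that $u$ determines $(X,V)$. The cost to be minimized over admissible triples is
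\[
V_0=Y_0+\eps f(0,S_0,X_0,Y_0,Z_0\tI,u_0).
\]
The value function $\cV_t(r,x)$ is the infimum of $V_t$ for the same problem started from $(S_t,X_t)=(r,x)$. If $f$ does not depend on $\bv$, the cost is the classical one, $\mathbb E[\sum_{t<T}\eps f+g]$.

\begin{assumption}\label{a:two}
There are a nondecreasing function $L(\cdot)\ge1$ and a constant $R$ with the following properties, for all $t$, $r\in[-2,3]$ and $x\in\R^m$.
\begin{enumerate}
\item $B_i=\beta_i(t,r,x,\bv)+\Gamma_i(t,r,x)u$. For every $\rho$, the functions $\beta_i,\Gamma_i,f,g_x$ are smooth on $\{|\bv|,|u|\le\rho\}$, and their derivatives of orders $0,\dots,s+1$ are bounded there by $L(\rho)$.
\item Everywhere, $|\beta_{i,\bv}|$, $|f_{\bv}|$ and $|f_{u\bv}|$ are at most $L(0)$, and $f_{uu}\ge I/L(0)$.
\item One of the following holds.

(a) $g$ satisfies the bounds in 1, $|g|\le R$, and, with $\mathbf 1=(1,\dots,1)$,
\[
f(t,r,x,R\mathbf 1,0)\le0\le f(t,r,x,-R\mathbf 1,u)\quad\text{for all }u.
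\]

(b) $\beta_i$ and $f$ do not depend on $\bv$, and the value functions are finite and $R$-Lipschitz in $x$.
\end{enumerate}
\end{assumption}

Case (a) covers discounted costs $f=l(x,u)-\delta y$ with any $\delta>0$, for $R$ large. Case (b) is verified for undiscounted periodic problems in Section 6. Define the Hamiltonian
\[
H(t,r,x,\bv,u,k,\Pi_1,\dots,\Pi_d)=kf+\sum_iP_i\langle B_i,\Pi_i\rangle .
\]

\begin{definition}
An admissible triple \emph{satisfies the maximum principle} if there are adapted processes $k$ and $\Pi$, with values in $\R$ and $\R^m$, such that $k_0=1$, $\Pi_T=k_Tg_x(S_T,X_T)$, and at every node of time $t<T$
\begin{equation}\label{mp}
k_i=k+\eps P_i^{-1}H_{v_i},\qquad \Pi=\sum_iP_i\Pi_i+\eps H_x,\qquad H_u=0 .
\end{equation}
In (\ref{mp}), $k_i$ and $\Pi_i$ are the values at the $i$-th child.
\end{definition}

\begin{remark}\rm
These are the Lagrange conditions for the constraints (\ref{nodal}). With $\Pi_{t+1}=-(p_t+q_tM_{t+1})$ they become the adjoint equation and the stationarity condition of \cite[Section 4]{jl19}, for an unconstrained control. In the conventions of that paper, $g$ is the generator at time $T$, and our cost is a running cost at time $0$, which takes the place of $k_0=1$.
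\end{remark}

\section{Estimates for the transition operator}

In this section $\sigma_0$ is variable. The branches of the uncoupled system are $F_i(r,x)=(\varphi_i(r),x+a_i(r))$. Their compositions are
\[
F_w(r,x)=(\varphi_w(r),x+\tau_w(r)),\qquad \tau_w(r)=\sum_{j=1}^{|w|}a_{w_j}\big(\varphi_{w_1\dots w_{j-1}}(r)\big).
\]
Each $\varphi_i$ maps $[-2,3]$ into itself. On this interval, with a constant $K$ independent of $w$,
\begin{equation}\label{tau}
|\tau_w'|\le K,\qquad\sum_{|w|=N}P_w\tau_w'=0 .
\end{equation}
The matrix $DF_w$ depends only on $r$. Let $Q_w(r)$ be the inverse of its transpose:
\[
Q_w(r)(\rho,\ell)=\big(\lambda_w^{-1}(\rho-\langle\ell,\tau_w'(r)\rangle),\ \ell\big),\qquad(\rho,\ell)\in\R\times\R^m .
\]
Set
\[
\theta_N=\max_{r\in[-2,3],\ |\zeta|=1}\ \sum_{|w|=N}P_w|Q_w(r)\zeta|^{-2s}.
\]

\begin{lemma}\label{l:theta}
The sequence $\theta_N$ tends to zero exponentially.
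\end{lemma}

\begin{proof}
The chain rule gives $Q_{ww'}(r)=Q_{w'}(\varphi_w(r))Q_w(r)$, hence $\theta_{N+N'}\le\theta_N\theta_{N'}$. It therefore suffices to prove $\theta_N\to0$.

Give the infinite words $\omega$ the product law. The derivatives $\tau'_w(r)$ along the prefixes $w$ of $\omega$ converge, uniformly in $(r,\omega)$, to a limit $\tau'_\omega(r)$. This limit is continuous in $r$, and $\tau'_{i\omega}(r)=a_i'(r)+\lambda_i\tau'_\omega(\varphi_i(r))$.

Suppose that $\theta_N$ stays away from zero along a subsequence. We may assume that the corresponding maximizers converge to $r_0$ and $\zeta_0=(\rho_0,\ell)$. The quantities $|Q_w\zeta|^{-2s}$ are bounded by $(1+K)^{2s}$. Along the subsequence, they tend to zero on the prefixes of every $\omega$ with $\langle\ell,\tau'_\omega(r_0)\rangle\ne\rho_0$. By dominated convergence, the function
\[
\alpha(r,\rho)=\mathbb P\{\omega:\langle\ell,\tau'_\omega(r)\rangle=\rho\}
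\]
is positive at $(r_0,\rho_0)$. Since $|\zeta_0|=1$, this forces $\ell\ne0$.

By Fatou's lemma, $\alpha$ is upper semicontinuous on $[-2,3]\times\R$. It vanishes for $|\rho|>K|\ell|$. So it attains its positive maximum on a nonempty compact set $\mathcal M$. Moreover,
\[
\alpha(r,\rho)=\sum_iP_i\,\alpha\big(\varphi_i(r),\ \lambda_i^{-1}(\rho-\langle\ell,a_i'(r)\rangle)\big).
\]
Hence $\mathcal M$ is invariant under each of the $d$ maps on the right. Iterating, we get $|\rho-\langle\ell,\tau_w'(r)\rangle|\le K|\ell|\lambda_w$ for all $(r,\rho)\in\mathcal M$ and all words $w$. Averaging over $|w|=N$ and using (\ref{tau}) gives $|\rho|\le K|\ell|\lambda^N$ for every $N$. Thus $\rho=0$ on $\mathcal M$. By invariance again, $\langle\ell,a_i'(r)\rangle=0$ for all $i$ and all $(r,0)\in\mathcal M$.

The set of these $r$ is closed, nonempty and invariant under the $\varphi_i$. It contains $[0,1]$, because the intervals $\varphi_w([0,1])$ with $|w|=N$ cover $[0,1]$ and the $\varphi_w$ contract by $\lambda^N$. So every $\langle\ell,a_i\rangle$ is constant on $[0,1]$, a contradiction.
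\end{proof}

Let $J=(-1,2)$ and $J'=(-\mu,1+\mu)$, where $\mu=\min(2,1/\lambda)>1$. Then $\overline J\subset J'\subset[-2,3]$ and $\varphi_i(J')\subset J$. We use the uniformly local norms
\[
\|\Phi\|_j=\sup_{\bar x\in\R^m}\|\Phi\|_{H^j(J\times B(\bar x,1))},\qquad\|\Phi\|=\|\Phi\|_s .
\]
A prime indicates the same norm over $J'$. The symbol $\nabla^j\Phi$ denotes the full tensor of derivatives of order $j$ in $(r,x)$, with its Euclidean norm. As $s>(m+1)/2+2$, there is $C_*\ge1$ such that $\|\Phi\|_{C^2}\le C_*\|\Phi\|$, and likewise over $J'$.

We recall the Gagliardo--Nirenberg inequality \cite{n59}. On a bounded convex domain, for $0\le i\le j$,
\begin{equation}\label{gn}
\|\nabla^i\Phi\|_{L^{2j/i}}\le C\|\Phi\|_\infty^{1-i/j}\|\Phi\|_{H^j}^{i/j}.
\end{equation}
It implies, for every $\delta>0$,
\begin{equation}\label{interp}
\|\Phi\|_{s-1}\le\delta\|\Phi\|+C_\delta\|\Phi\|_\infty .
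\end{equation}
Together with the chain rule and H\"older's inequality, it also gives Moser's estimate. If $\|\Phi\|_\infty\le\Lambda$ and the derivatives of $\Psi$ of orders $0,\dots,s$ are bounded by $L$ on the graph of $\Phi$, then
\begin{equation}\label{moser}
\|\Psi(\cdot,\Phi(\cdot))\|'\le C(\Lambda)L(1+\|\Phi\|').
\end{equation}

\begin{lemma}\label{l:comp}
Let $1\le|w|\le N$ and $G=F_w+(0,\gamma)$, where $\gamma:J'\times\R^m\to\R^m$ is smooth and $\|\gamma\|_{C^1}\le1/2$. Let $\Phi$ be smooth on $J\times\R^m$. Then
\begin{equation}\label{comp1}
\|\Phi\circ G\|'\le C_N\|\Phi\|(1+\|\gamma\|').
\end{equation}
If moreover $\|\gamma\|'\le\delta\le1$, then
\begin{equation}\label{comp2}
\big\|\nabla^s(\Phi\circ G)-(DF_w^*)^{\otimes s}(\nabla^s\Phi)\circ G\big\|_0'\le C_N(\delta\|\Phi\|+\|\Phi\|_{s-1}).
\end{equation}
\end{lemma}

\begin{proof}
The map $G$ is injective, and with $C$ independent of $N$,
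\begin{equation}\label{jac}
\det DG\ge2^{-m}\lambda_w,\qquad G\big(J'\times B(\bar x,2)\big)\subset\varphi_w(J')\times B(\bar x,CN).
\end{equation}
So composition with $G$ is bounded, by a constant $C_N$, on all uniformly local $L^p$ spaces.

A derivative of order $s$ of $\Phi\circ G$ is a sum of products
\begin{equation}\label{faa}
(\nabla^j\Phi)\circ G\cdot\nabla^{i_1}G\cdots\nabla^{i_j}G,\qquad i_l\ge1,\quad i_1+\dots+i_j=s .
\end{equation}
Apply H\"older's inequality with the exponents $2(s-1)/(j-1)$ and $2(s-1)/(i_l-1)$, whose reciprocals add up to $1/2$. Then apply (\ref{gn}) to $\nabla\Phi$ and $\nabla G$ in $H^{s-1}$. The first factor contributes at most $C_N\|\Phi\|$. The factor $\nabla^{i_l}G$ contributes at most $C_N(1+\|\gamma\|')^{(i_l-1)/(s-1)}$, and these powers add up to at most one. The derivatives of lower order are controlled by (\ref{interp}). This proves (\ref{comp1}).

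For (\ref{comp2}), expand each $\nabla^{i_l}G$ in (\ref{faa}) into its $F_w$ part and its $\gamma$ part. With the same exponents, the products containing $\gamma$ are at most $C_N\delta\|\Phi\|$. The other products with $j<s$ are at most $C_N\|\Phi\|_{s-1}$. The remaining one is the term subtracted in (\ref{comp2}).
\end{proof}

The next estimate, of Lasota--Yorke type, takes the place of parabolic regularity. The perturbations of the different branches need not be related to each other.

\begin{lemma}\label{l:ly}
There are $N\ge1$, $\delta_0>0$ and $C_0\ge1$ with the following property. For each word of length $N$, let $G_w=F_w+(0,\gamma_w)$, with $\gamma_w$ smooth and $\|\gamma_w\|'\le\delta_0$. Then every smooth $\Phi$ on $J\times\R^m$ satisfies
\[
\Big\|\sum_{|w|=N}P_w\,\Phi\circ G_w\Big\|\le\frac14\|\Phi\|+C_0\|\Phi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $N$ be arbitrary for the moment, and suppose $\|\gamma_w\|'\le\delta\le1/(2C_*)$. Choose finitely many $\chi_l\in C_c^\infty(J')$ with $\sum_l\chi_l^2\le1$ and with equality on $J$. Take their supports so short that, for suitable points $r_l$, the matrices $Q_{l,w}=Q_w(r_l)$ satisfy
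\begin{equation}\label{freeze}
|Q_{l,w}DF_w(r)^*|_{\rm op}^{\,s}\le2\qquad(r\in\operatorname{supp}\chi_l,\ |w|=N).
\end{equation}
Fix $\bar x$. Let $0\le\psi\le1$ be a translate of a fixed cutoff function, equal to one on $B(\bar x,1)$ and supported in $B(\bar x,2)$. Put
\[
U=\sum_wP_w\Phi\circ G_w,\qquad U_{l,w}=\chi_l(r)\psi(x)\,\Phi\circ G_w .
\]
Below, $E$ denotes any quantity bounded by $C_N\delta\|\Phi\|+C_{N,\delta}\|\Phi\|_\infty$. By (\ref{interp}) and (\ref{comp1}), the norms $\|\Phi\|_{s-1}$, $\|\Phi\circ G_w\|'_{s-1}$ and $\|U\|_{s-1}$ are of this kind. So are the terms in which a derivative falls on a cutoff function.

The functions $U_{l,w}$ have compact support in $\R^{1+m}$. For their Fourier transforms, the Cauchy--Schwarz inequality with weights $|Q_{l,w}\zeta|^{2s}$ gives
\[
|\zeta|^{2s}\Big|\sum_wP_w\widehat U_{l,w}(\zeta)\Big|^2\le\theta_N\sum_wP_w|Q_{l,w}\zeta|^{2s}|\widehat U_{l,w}(\zeta)|^2 .
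\]
We use Plancherel's theorem, and then (\ref{comp2}) and (\ref{freeze}), to obtain
\begin{align*}
\|\nabla^sU\|_{L^2(J\times B(\bar x,1))}
&\le\Big(\sum_l\Big\|\nabla^s\sum_wP_wU_{l,w}\Big\|_{L^2}^2\Big)^{1/2}+E\\
&\le\Big(\theta_N\sum_{l,w}P_w\big\|Q_{l,w}^{\otimes s}\nabla^sU_{l,w}\big\|_{L^2}^2\Big)^{1/2}+E\\
&\le2\Big(\theta_N\sum_wP_w\int_{J'\times B(\bar x,2)}|\nabla^s\Phi|^2\circ G_w\Big)^{1/2}+E .
\end{align*}
By (\ref{jac}) and the definition of $D_N$, the last sum over $w$ is at most
\[
2^mD_N\int_{J\times B(\bar x,CN)}|\nabla^s\Phi|^2\le CN^mD_N\|\Phi\|^2,
\]
with $C$ independent of $N$. Therefore
\[
\|U\|\le\big(2(CN^mD_N\theta_N)^{1/2}+C_N\delta\big)\|\Phi\|+C_{N,\delta}\|\Phi\|_\infty .
\]
By Lemma \ref{l:theta} and Assumption \ref{a:factor}, we can fix $N$ so that the first term in the bracket is at most $1/8$. We then fix $\delta=\delta_0$ so that the second is at most $1/8$.
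\end{proof}

\section{Solvability of the fully coupled FBS$\Delta$E}

We still assume that $\sigma_0$ is variable, and we keep $N,\delta_0,C_0$ from Lemma \ref{l:ly}. We look for decoupling fields $\Phi_t$ with $V_t=\Phi_t(S_t,X_t)$. Given $\Phi_{t+1}$ on $J\times\R^m$, consider the equation
\begin{equation}\label{step}
v_i=\Phi_{t+1}\big(\varphi_i(r),\ x+a_i(r)+\eps B_i(t,r,x,\bv)\big),\qquad i=1,\dots,d .
\end{equation}
If it has exactly one solution $\bv_t(r,x)$ for every $(r,x)\in J'\times\R^m$, we say that $\Phi_t$ \emph{is defined}, and we put
\begin{equation}\label{field}
\Phi_t=\sum_iP_iv_{t,i}+\eps f(t,\cdot,\bv_t).
\end{equation}

\begin{lemma}\label{l:block}
For $A,L\ge1$ there are $\eps_0>0$ and $A'$ with the following property. Let $\Phi_t$ be smooth with $\|\Phi_t\|\le A$. Suppose that $B_i$ and $f$ are smooth on $\{\max_i|v_i|\le\|\Phi_t\|_\infty+1\}$, with derivatives of orders $0,\dots,s$ bounded by $L$. If $\eps\le\eps_0$, then for $1\le j\le\min(N,t)$ the fields $\Phi_{t-j}$ are defined and smooth, and
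\[
\|\bv_{t-j}\|'+\|\Phi_{t-j}\|'\le A',\qquad\|\Phi_{t-j}\|_\infty\le\|\Phi_t\|_\infty+\tfrac12 .
\]
If $t\ge N$, then
\begin{equation}\label{block}
\|\Phi_{t-N}\|\le\tfrac14A+C_0\|\Phi_t\|_\infty+1 .
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $\eps$ is small in terms of $A$ and $L$. Consider the first step. Every solution of (\ref{step}) lies in the set $\{\max_i|v_i|\le\|\Phi_t\|_\infty\}$. The right side maps this set into itself and is a contraction there, since $\|\Phi_t\|_{C^1}\le C_*A$. So there is exactly one solution $\bv=\bv_{t-1}$. By the implicit function theorem it is smooth, and differentiating (\ref{step}) gives $\|\bv\|_{C^1}\le CA$.

Put $\gamma_i^{t-1}=\eps B_i(t-1,\cdot,\bv)$ and $G_i^{t-1}=F_i+(0,\gamma_i^{t-1})$. Then $\|\gamma_i^{t-1}\|_{C^1}\le1/2$ and $v_i=\Phi_t\circ G_i^{t-1}$. By (\ref{comp1}) and (\ref{moser}),
\[
\|\bv\|'\le CA\big(1+\eps C(A,L)(1+\|\bv\|')\big).
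\]
The norm $\|\bv\|'$ is finite, so its last occurrence can be absorbed, and $\|\bv\|'\le C'A$. With $\varrho^{t-1}=\eps f(t-1,\cdot,\bv)$, another use of (\ref{moser}) gives
\begin{equation}\label{small}
\|\gamma_i^{t-1}\|'+\|\varrho^{t-1}\|'\le C(A,L)\eps .
\end{equation}
Hence $\|\Phi_{t-1}\|'\le C'A+1$ and $\|\Phi_{t-1}\|_\infty\le\|\Phi_t\|_\infty+\eps L$. We repeat this argument at most $N$ times, with $N\eps L\le1/2$. This proves the first assertions, and (\ref{small}) at each of these steps.

Now let $t\ge N$. Define $G_\emptyset=\mathrm{id}$ and $G_{wi}=G_i^{t-N+|w|}\circ G_w$ for $|w|<N$. Since $F_i$ acts on $x$ by translation, $G_w=F_w+(0,\gamma_w)$, where
\[
\gamma_{wi}=\gamma_w+\gamma_i^{t-N+|w|}\circ G_w .
\]
By (\ref{small}), (\ref{comp1}) and induction on $|w|$, we have $\|\gamma_w\|'\le C(A,L)\eps\le\delta_0$. Iterating (\ref{field}) yields
\[
\Phi_{t-N}=\sum_{|w|=N}P_w\,\Phi_t\circ G_w+\sum_{j=0}^{N-1}\sum_{|w|=j}P_w\,\varrho^{t-N+j}\circ G_w .
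\]
Lemma \ref{l:ly} applies to the first sum. The second has norm at most $C(A,L)\eps\le1$, by (\ref{small}) and (\ref{comp1}).
\end{proof}

The constant $C_0$ in (\ref{block}) does not depend on $A$. This allows us to iterate indefinitely.

\begin{theorem}\label{t:solve}
Suppose that Assumptions \ref{a:factor} and \ref{a:one} hold and that $\sigma_0$ is variable. There are $\eps_0>0$ and $C$, depending on the data $b,\sigma,f,g$ only through $L$, such that the following holds. For all $\eps\le\eps_0$, all $T\ge1$ and all $(S_0,x_0)\in[0,1]\times\R^m$, the system (\ref{fbsde}) has exactly one solution. Moreover, $Y_t$ and $Z_t\tI$ are deterministic functions of $(S_t,X_t)$ whose $C^2$ norms are at most $C$.
\end{theorem}

\begin{proof}
Start from $\Phi_T=g$, and let $\eps\le\min(1/2,2/L)$. We claim that $\|\Phi_t\|_\infty\le L$ as long as the fields are defined. Indeed, if all $|v_i|\le L$, then $y=\sum_iP_iv_i$ satisfies $|y|\le L$. If $|y|\le L/2$, then $|y+\eps f|\le L$. Otherwise
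\[
|y+\eps f|^2\le|y|^2-\eps(2/L-\eps)|f|^2\le L^2 .
\]

Choose $A=A(L)$ with $A\ge\|g\|$ and $A\ge2(C_0L+1)$, and take $\eps$ as small as Lemma \ref{l:block} requires. By (\ref{block}), $\|\Phi_t\|\le A$ implies $\|\Phi_{t-N}\|\le A$. So all the fields $\Phi_T,\dots,\Phi_0$ are defined, and $\|\bv_t\|_{C^2}\le C_*A'$ for all $t$.

We obtain a solution by running the first equation of (\ref{nodal}) forward with $\bv=\bv_t(S_t,X_t)$ and putting $V_t=\Phi_t(S_t,X_t)$. Conversely, every solution satisfies $V_T=\Phi_T(S_T,X_T)$. If it satisfies $V_{t+1}=\Phi_{t+1}(S_{t+1},X_{t+1})$, then at each node of time $t$ its vector $\bv$ solves (\ref{step}). Hence $\bv=\bv_t(S_t,X_t)$ and $V_t=\Phi_t(S_t,X_t)$. By backward induction this holds for all $t$, and the forward equation then determines $X$.
\end{proof}

\section{Sufficiency of the maximum principle for the fully coupled system}

In this section Assumption \ref{a:two} holds. The adjoint process $k$ need not be bounded uniformly in $T$, so Theorem \ref{t:solve} does not apply to (\ref{mp}) directly. We pass to the ratios $\pi=\Pi/k$ and $\kappa_i=P_ik_i/k$. In these variables (\ref{mp}) formally becomes
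\begin{align}
\kappa_i&=P_i+\eps f_{v_i}+\eps\sum_j\kappa_j\langle\pi_j,\beta_{j,v_i}\rangle,\label{kappa}\\
0&=f_u+\sum_i\kappa_i\Gamma_i^*\pi_i,\label{stat}\\
\pi&=\sum_i\kappa_i(I+\eps B_{i,x}^*)\pi_i+\eps f_x .\label{pi}
\end{align}
The possibility that $k$ vanishes is dealt with in the proof of Theorem \ref{t:mp}. Write $\bpi=(\pi_1,\dots,\pi_d)$.

\begin{lemma}\label{l:reduce}
Let $\Lambda\ge1$, let $\max_i|\pi_i|\le\Lambda$, and let $\eps$ be small in terms of $\Lambda$ and $L(\cdot)$. For all $\bv$ and $u$, the linear system (\ref{kappa}) is nonsingular, and its solution satisfies $\kappa_i>0$. After substituting this solution, (\ref{stat}) has exactly one root $u=\hat u(t,r,x,\bv,\bpi)$. On the set where also $\max_i|v_i|\le\Lambda$, the functions $\hat u$ and
\[
\widehat B_i=B_i\big|_{u=\hat u},\qquad
\hat f=\Big(f,\ \sum_i\frac{\kappa_i-P_i}{\eps}\pi_i+\sum_i\kappa_iB_{i,x}^*\pi_i+f_x\Big)\Big|_{u=\hat u}
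\]
are smooth. Their derivatives of orders $0,\dots,s$ are bounded in terms of $\Lambda$ and $L(\cdot)$ only.
\end{lemma}

\begin{proof}
The system (\ref{kappa}) has the form $(I-\eps E)\kappa=P+\eps f_{\bv}$, where the matrix $E$ is bounded and does not depend on $u$. Hence $\kappa=P+O(\eps)$ and $\partial_u\kappa=O(\eps)$, uniformly in $(\bv,u)$.

It follows that the derivative in $u$ of the right side of (\ref{stat}) has symmetric part at least $I/(2L(0))$. So that side is strongly monotone in $u$ and has exactly one root. The modulus of the root is at most $2L(0)$ times the modulus of that side at $u=0$, which is bounded for $\max_i|v_i|\le\Lambda$. The bounds on the derivatives follow from the implicit function theorem. For $\hat f$ we also use that $(\kappa_i-P_i)/\eps=f_{v_i}+\sum_j\kappa_j\langle\pi_j,\beta_{j,v_i}\rangle$.
\end{proof}

We call the system (\ref{nodal}) with backward variable $(v,\pi)$, coefficients $\widehat B_i,\hat f$ and terminal function $(g,g_x)$ the \emph{reduced system}. In case (b) the equations for $(x,\pi)$ do not contain $v$, and we drop that component. In the rest of this section, $\Phi_t$ denotes the fields of the reduced system. When $\Phi_t$ is defined, $\bar u_t(r,x)$ denotes the value of $\hat u$ at the solution of (\ref{step}).

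\begin{lemma}\label{l:verify}
Let $\eps$ be small in terms of $\Lambda$ and $L(\cdot)$. Suppose that $\Phi_T,\dots,\Phi_{t_0}$ are defined, smooth and bounded by $\Lambda$. Then, for $t_0\le t\le T$ and $r\in J$,
\[
\Phi_t=(\cV_t,\nabla_x\cV_t)\ \text{ and }\ |\cV_t|\le R\ \text{ in case (a)},\qquad\Phi_t=\nabla_x\cV_t\ \text{ in case (b)}.
\]
The problem started from $(t,r,x)$ has exactly one optimal triple, and its control is given by the feedback $\bar u$.
\end{lemma}

\begin{proof}
The claim is clear at time $T$. Assume it at time $t+1$, and fix $r$. For $x\in\R^m$, $u\in\R^{m'}$ and $z\in\R^d$, consider
\begin{equation}\label{slack}
v_i=\cV_{t+1}(\varphi_i(r),x_i)+z_i,\qquad x_i=x+a_i(r)+\eps B_i(t,r,x,\bv,u).
\end{equation}
Since $\nabla_x\cV_{t+1}$ and $\beta_{i,\bv}$ are bounded, this is a contraction in $\bv\in\R^d$. Its solution is $C^\infty$ in $(x,u,z)$. At this solution, put
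\[
\Theta(x,u,z)=\sum_iP_iv_i+\eps f(t,r,x,\bv,u),\qquad\pi_i=\nabla_x\cV_{t+1}(\varphi_i(r),x_i),
\]
and let $\kappa$ solve (\ref{kappa}). Differentiate the $i$-th equation in (\ref{slack}), multiply it by $\kappa_i$ and add. By (\ref{kappa}), the terms containing $d\bv$ combine into $\sum_i(P_i+\eps f_{v_i})\,dv_i$. This gives
\begin{equation}\label{dtheta}
\Theta_{z_i}=\kappa_i,\quad
\Theta_u=\eps\Big(f_u+\sum_i\kappa_i\Gamma_i^*\pi_i\Big),\quad
\Theta_x=\sum_i\kappa_i(I+\eps B_{i,x}^*)\pi_i+\eps f_x .
\end{equation}

The function $\Theta(x,\cdot,0)$ tends to infinity with $|u|$. Indeed, $f$ is strongly convex in $u$. In case (a), $\bv$ is bounded. In case (b), $f$ does not depend on $\bv$, and $\bv$ grows at most linearly in $u$. So a minimizer exists.

At any critical point of $\Theta(x,\cdot,0)$, equation (\ref{stat}) holds by (\ref{dtheta}). Hence $u=\hat u(t,r,x,\bv,\bpi)$, and $(\bv,\bpi)$, or $\bpi$ in case (b), solves (\ref{step}) for the reduced system. That solution is unique. Therefore
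\begin{equation}\label{crit}
\bar u_t(r,x)\text{ is the only critical point of }\Theta(x,\cdot,0),\text{ and it is the minimizer.}
\end{equation}

Every admissible triple satisfies (\ref{slack}) at its root with some $z\ge0$, by the definition of $\cV_{t+1}$. Since $\kappa_i>0$, its cost satisfies
\[
\Theta(x,u,z)\ge\Theta(x,u,0)\ge\Theta(x,\bar u_t(r,x),0).
\]
Equality holds exactly when $z=0$ and $u=\bar u_t(r,x)$. By the induction hypothesis, exactly one admissible triple has these two properties. Thus $\cV_t(r,x)=\Theta(x,\bar u_t(r,x),0)$. Since $\Theta_u=0$ at this point, $\nabla_x\cV_t=\Theta_x$ there. Comparing (\ref{dtheta}) with (\ref{field}) and the definition of $\hat f$ identifies $\Phi_t$.

Finally, $\sum_iP_iv_i+\eps f$ is increasing in each $v_i$. In case (a), we have $|v_i|\le R$ when $z=0$. Hence $\Theta(x,u,0)\ge-R$ for all $u$, and $\Theta(x,0,0)\le R$. So $|\cV_t|\le R$.
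\end{proof}

\begin{theorem}\label{t:mp}
Suppose that Assumptions \ref{a:factor} and \ref{a:two} hold and that $\sigma_0$ is variable. There are $\eps_0>0$ and $C$, depending on the data $b,\sigma,f,g$ only through $L(\cdot)$ and $R$, such that the following holds. For all $0<\eps\le\eps_0$, all $T\ge1$ and all $(S_0,x_0)\in[0,1]\times\R^m$, Problem 2 has exactly one optimal triple, and an admissible triple is optimal if and only if it satisfies the maximum principle. The optimal control is a feedback $\bar u_t(S_t,X_t)$ with $\|\bar u_t\|_{C^2}\le C$.
\end{theorem}

\begin{proof}
We first construct the fields. Choose $A$, in terms of $L(0)$ and $R$, with
\[
A\ge\|\Phi_T\|,\qquad A\ge2\big(C_0R(1+8C_0C_*)+1\big).
\]
Put $\Lambda=C_*A+1$. Take $\eps$ so small that Lemmas \ref{l:reduce} and \ref{l:verify} apply with this $\Lambda$, and that Lemma \ref{l:block} applies to the reduced system with this $A$.

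Suppose that $\Phi_T,\dots,\Phi_t$ are defined, smooth and bounded by $\Lambda$, and that $\|\Phi_t\|\le A$. In case (b), Lemma \ref{l:verify} gives $\|\Phi_t\|_\infty\le R$. In case (a), it gives $|\cV_t|\le R$ and $|\nabla_x^2\cV_t|\le C_*A$. Taylor's formula then yields $|\nabla_x\cV_t|\le2R/\delta+\delta C_*A$ for every $\delta>0$, and we take $\delta=1/(4C_0C_*)$. In both cases
\[
C_0\|\Phi_t\|_\infty\le\tfrac14A+C_0R(1+8C_0C_*).
\]
By Lemma \ref{l:block}, the next $\min(N,t)$ fields are defined, smooth and bounded by $\Lambda$, and $\|\Phi_{t-N}\|\le A$ if $t\ge N$. So the construction reaches time $0$. Lemma \ref{l:verify} gives the unique optimal triple. The bound on $\bar u_t$ follows from Lemmas \ref{l:block} and \ref{l:reduce}.

Along the optimal triple, define $k$ forward from the value $1$ by $k_i=k\kappa_i/P_i$, and put $\Pi_t=k_t\nabla_x\cV_t(S_t,X_t)$. The equations (\ref{kappa})--(\ref{pi}) hold there, and multiplying them by $k$ gives (\ref{mp}). So the maximum principle is necessary.

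Conversely, let an admissible triple satisfy (\ref{mp}). We prove the following by backward induction. At every node, $\Pi=k\nabla_x\cV_t(r,x)$, and if $k\ne0$ then the triple is optimal on the subtree starting at that node. This holds at time $T$.

Assume it at the children of a node, and put $\pi_i=\nabla_x\cV_{t+1}(\varphi_i(r),x_i)$. The first equation of (\ref{mp}) becomes
\[
P_ik_i=k(P_i+\eps f_{v_i})+\eps\sum_jP_jk_j\langle\pi_j,\beta_{j,v_i}\rangle .
\]
By Lemma \ref{l:reduce}, $P_ik_i=k\kappa_i$ with $\kappa_i>0$. If $k=0$, then all $k_i$ and $\Pi_i$ vanish, and so does $\Pi$. If $k\ne0$, then all $k_i\ne0$, so (\ref{slack}) holds with $z=0$. By (\ref{dtheta}), the condition $H_u=0$ says that $\Theta_u=0$. By (\ref{crit}), $u=\bar u_t(r,x)$, and the triple is optimal on the subtree. The second equation of (\ref{mp}) gives $\Pi=k\Theta_x=k\nabla_x\cV_t(r,x)$. This completes the induction. Since $k=1$ at the root, the triple is optimal.
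\end{proof}

\section{Sharpness of the conditions on the noise}

We first show that the condition on the volatility is necessary.

\begin{theorem}\label{t:converse}
Suppose that $\sigma_0$ is not variable. Let $\eps>0$, $S_0\in[0,1]$ and $x_0=0$.
\begin{enumerate}
\item For every $L\ge1$, there are time independent data satisfying Assumption \ref{a:one} for which (\ref{fbsde}) has at least three solutions for all large $T$.
\item There are time independent data satisfying Assumption \ref{a:two}, with $R=1$ and $L(\rho)=1+\rho^2$, for which a nonoptimal triple satisfies the maximum principle for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell$ be a unit vector such that the numbers $\alpha_i=\langle\ell,a_i(r)\rangle$ do not depend on $r\in[0,1]$. For a large integer $q$, choose $\delta_i$ with $|\delta_i|\le1/(q\eps)\le1/2$ and $\alpha_i+\eps\delta_i\in q^{-1}\mathbb Z$. Let $\delta>0$ be small in terms of $q$.

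For the first assertion we may take $n=1$, the other components being zero. Put
\[
B_i=(\delta_i+\delta\sin y)\ell,\qquad f=0,\qquad g=\delta\sin(2\pi q\langle\ell,x\rangle),
\]
where $y=\sum_iP_iv_i$. If $Y$ is a constant $y$ and $Z=0$, then $\langle\ell,X_T\rangle\in\eps T\delta\sin y+q^{-1}\mathbb Z$ on every path. We thus obtain a solution whenever
\[
y=\delta\sin(2\pi q\eps T\delta\sin y).
\]
The right side is odd and bounded, and its slope at zero exceeds one for large $T$. So there are at least three roots.

For the second assertion take a scalar control and
\[
B_i=(\delta_i+u)\ell,\qquad f=u^2/2,\qquad g=\delta\cos(2\pi q\langle\ell,x\rangle).
\]
Case (a) of Assumption \ref{a:two} holds. Under $u=0$ we have $g_x(X_T)=0$ on every path. So (\ref{mp}) holds with $k=1$ and $\Pi=0$, and the cost is $\delta$. The constant control $u=1/(2q\eps T)$ has cost $1/(8q^2\eps T)-\delta$, which is smaller for large $T$.
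\end{proof}

We now separate the time step $h$ from the amplitude $\eta$ of the noise. The diffusive scaling is $\eta=\sqrt h$.

\begin{theorem}\label{t:scale}
Suppose that Assumption \ref{a:factor} holds and that $\sigma_0$ is variable. Let $l(x,u)$ and $g(x)$ be $C^\infty$ and $\mathbb Z^m$-periodic in $x$. Suppose that the second derivatives of $l$ are bounded and that $l_{uu}$ is uniformly positive definite. Consider the problem of minimizing
\[
\mathbb E\Big[\sum_{t=0}^{T-1}h\,l(X_t,u_t)+g(X_T)\Big]\quad\text{subject to}\quad\Delta X_t=hu_t+\eta\,\sigma_0(S_t)M_{t+1},\quad u_t\in\R^m .
\]
\begin{enumerate}
\item There is $C\ge1$, depending on $l$ and $g$, with the following property. If $0<Ch\le\eta\le1$, then for every horizon and every initial state exactly one control satisfies the maximum principle, and it is optimal.
\item There are such data $l,g$ and a constant $c>0$ for which the maximum principle is not sufficient whenever $h=1/T$, $0\le\eta\le ch$ and $x_0=0$.
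\end{enumerate}
\end{theorem}

\begin{proof}
Let $h\le1$. We first bound the Lipschitz constant of the value functions. They are periodic in $x$, and each is bounded because $l$ is bounded below. Put $j=\lceil1/h\rceil$, so that $1\le jh\le2$. Given a control $u$ used from $x$, use from $x\pm z$ the control $u\mp z/(jh)$ during the first $j$ steps, and $u$ afterwards. After $i$ steps the states differ from the original one by $\pm z(1-i/j)^+$. Since the second derivatives of $l$ and $g$ are bounded,
\[
\cV_t(r,x+z)+\cV_t(r,x-z)-2\cV_t(r,x)\le C_1|z|^2,
\]
with $C_1$ independent of $h,\eta,t$ and $T$. So $\cV_t(r,\cdot)$ is semiconcave: at each $x$ there is a vector $p$ with
\[
\cV_t(r,x+z)\le\cV_t(r,x)+\langle p,z\rangle+\tfrac12C_1|z|^2\quad\text{for all }z.
\]
Taking for $z$ the signed coordinate vectors and using periodicity gives $|p|\le C_1\sqrt m/2=:R$. Hence the value functions are $R$-Lipschitz in $x$.

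Now put $X=\eta X'$ and divide the cost by $\eta$. This changes neither the Lipschitz constant of the value functions nor the set of controls that satisfy the maximum principle. We obtain Problem 2 with
\[
\eps=h/\eta,\qquad B_i=u,\qquad f=l(\eta x',u),
\]
and with terminal function $\eta^{-1}g(\eta x')$. For $\eta\le1$, Assumption \ref{a:two} holds in case (b), with $L(\cdot)$ and $R$ independent of $h$ and $\eta$. Theorem \ref{t:mp} gives the first assertion with $C=\max(1,1/\eps_0)$.

For the second, let $l=|u|^2/2$. Let $g$ depend only on the first coordinate, with $g=1$ on $[-1/8,1/8]$ and $g=0$ on $[3/8,5/8]$. Put $c=1/(8\max_i\|a_i\|_\infty)$. If $\eta\le ch$, the noise accumulated over $T=1/h$ steps is at most $1/8$ on every path. So $u=0$ satisfies the maximum principle with $\Pi=0$, and its cost is $1$. The constant control $(1/2,0,\dots,0)^*$ has cost $1/8$.
\end{proof}

\begin{remark}\rm
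The same rescaling applies to Problem 1. Let $b$ and $f$ depend only on $(t,x,y)$, and let $b,f,g$ satisfy Assumption \ref{a:one}. Then the system
\[
\Delta X_t=hb(t,X_t,Y_t)+\eta\sigma_0(S_t)M_{t+1},\qquad\Delta Y_t=-hf(t+1,X_{t+1},Y_{t+1})+Z_tM_{t+1}
\]
becomes (\ref{fbsde}) with $\eps=h/\eta$ and generator $\eta f(t,\eta x',y)$, and Assumption \ref{a:one} is preserved for $\eta\le1$. So for variable $\sigma_0$ the system is uniquely solvable on all horizons whenever $Ch\le\eta\le1$. This includes $\eta=\sqrt h$ for all small $h$.
\end{remark}

\begin{remark}\rm
Three limitations should be noted. The threshold $\eps_0$ is not explicit, because Lemma \ref{l:theta} uses compactness. The data in Theorem \ref{t:converse} depend on $\eps$, although their bounds do not. Finally, those examples use the term $\eps\sigma$ to move the noise onto a lattice. This is unnecessary for the simple random walk, but we make no claim about a constant volatility with incommensurable jumps when $\sigma$ is required to vanish.
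\end{remark}

\end{document}
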